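\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tos}{\to_{*}}

\begin{document}
\title{Optimal testing for nonparametric monotone frontiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider tests on the position of a support boundary at a point, or on an efficiency score, when the boundary is only known to be monotone. The density is an unknown member of an equicontinuous class bounded away from zero. We construct a two-sided test whose asymptotic size is controlled uniformly over all monotone boundaries. It is asymptotically uniformly most powerful among all such tests, with no unbiasedness or invariance restriction, at every boundary that has a power-law tangent at the point. This condition covers differentiable boundaries with nonzero slopes, and allows kinks, unknown exponents, and irrelevant covariates. At these boundaries the inverted confidence set has asymptotically minimal expected length, constant included, although its rate is unknown. We also show that the tangent condition cannot simply be dropped, and that the analogous optimality statement for monotone regression in Gaussian white noise is false.
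\end{abstract}

\maketitle

\section{Introduction}

This paper develops optimal tests for models in which the boundary of the support is an unknown monotone function. These are the nonparametric frontier models of productivity analysis, where monotonicity expresses free disposal of inputs and outputs; see \citet{dst1984} and the survey by \citet{sw2026}. They are also a nonparametric counterpart of the parameter-dependent support models of \citet{hp2003} and \citet{ch2004}. Our target is the position of the boundary at one point or, with several inputs and outputs, the efficiency score of one unit.

\citet{so2024} showed that a parametric boundary admits an asymptotically uniformly most powerful (AUMP) two-sided test. In their model the boundary is known up to one scalar, and nuisance parameters affect only the density above it. It is natural to ask whether such optimality survives when the boundary itself is unknown. There are three obstacles. First, the nuisance parameter becomes both infinite-dimensional and nonregular. Second, the best critical region depends on the shape of the boundary at a scale that contains a bounded number of observations, and this scale is unknown. Third, the size must be controlled even at boundaries so irregular that an estimate of this shape is meaningless.

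We show that these obstacles can be overcome when the density is bounded away from zero and belongs to an equicontinuous class. Section \ref{sec:framework} describes the model. Section \ref{sec:bench} derives a finite-sample power bound and a family of tests that are asymptotically valid uniformly over all monotone boundaries. Section \ref{sec:gen} contains the main results. One explicit member of the family is AUMP at every boundary with a power-law tangent at the point of interest (Theorem \ref{thm:main}). At the same boundaries, its confidence set is asymptotically as short in expectation as any uniformly valid set, including one designed with knowledge of the true boundary and density (Theorem \ref{thm:cs}). The rate can be $n^{-1/K}$ for any $K\geq1$, and the procedure does not use $K$. Section \ref{sec:limits} gives two converse results. No test is AUMP at every monotone boundary (Theorem \ref{thm:generic}), and under Gaussian noise no test is AUMP even at all continuously differentiable functions with positive derivative (Theorem \ref{thm:gauss}).

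The closest papers are \citet{so2024} and \citet{clx2013}. From the first we take the form of the two-sided test, which rejects if an observation is impossible under the null or if a region of suitable probability is empty. The second compares a confidence interval with the shortest one that is valid over the whole class, function by function. In Gaussian monotone regression it comes within a constant factor of this benchmark at every function, whereas adaptation across smoothness classes is impossible \citep{low1997}. We use the same kind of benchmark, and our least favorable boundaries are analogues of its truncated functions. We attain the benchmark with factor one, but only asymptotically and under the tangent condition. For Gaussian models, \citet{ak2018} obtain the confidence set that is shortest at one prespecified function. The link between power and expected length is due to \citet{pratt1961}.

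In the frontier literature, \citet{kst1995} established minimax properties of the free disposal hull (FDH) estimator. \citet{psw2000} and \citet{dfs2010} derived its Weibull limit, and \citet{sw2011} studied the $m$ out of $n$ bootstrap. The resulting inference is justified at a fixed boundary satisfying regularity conditions, and is not accompanied by a power bound. \citet{rs2017} constructed minimum variance unbiased estimators of integral functionals. Their use of data-dependent regions known to lie in the support is a precursor of our conditioning argument. We are not aware of an earlier AUMP two-sided test for a nonparametric monotone frontier.

\section{General framework and application}\label{sec:framework}

We observe $Z_1,\ldots,Z_n\in[0,1]^d$, where $d\geq2$. Inequalities between vectors are coordinatewise. A \emph{technology} is a Borel set $S\subset\R^d$ such that $z\in S$ and $z'\geq z$ imply $z'\in S$. Fix a nonempty set $J\subset\{1,\ldots,d\}$, let $e\in\{0,1\}^d$ be its indicator vector, and define
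\[
g_S(z)=\inf\{s\in\R:z+se\in S\}.
\]
This function is nonincreasing in $z$. Fix a point $z_0$, write $z_\theta=z_0+\theta e$, and let $\Theta$ be a nondegenerate compact interval such that $z_\theta\in(0,1)^d$ for all $\theta\in\Theta$. The parameter of interest is
\[
\theta(S)=g_S(z_0).
\]
Let $\mathcal S$ be the class of all technologies with $\theta(S)\in\Theta$. No continuity or convexity of the boundary is imposed.

\begin{asm}\label{asm:model}
The observations are iid with density
\[
f(z)\,\I\{z\in S\}\Big/\int_S f,\qquad S\in\mathcal S,\quad f\in\mathcal F.
\]
Here $\mathcal F$ is the class of probability densities on $[0,1]^d$ satisfying $f\geq\underline f$ and $|f(z)-f(z')|\leq\omega(\|z-z'\|_\infty)$ on this cube, where $\underline f>0$ and $\omega$ is nondecreasing with $\omega(0+)=0$.
\end{asm}

Our tests use neither $\underline f$ nor $\omega$. We set $f=0$ outside the cube and write $\lambda=f/\int_Sf$.

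As a first application, suppose that $Y\geq c(X)$ for an unknown nondecreasing function $c$. For example, $Y$ may be a procurement bid and $X$ may measure the size of the project. Taking $Z=(\mathbf 1-X,Y)$, $J=\{d\}$, and $z_0=(\mathbf 1-x_0,0)$ gives $\theta(S)=c(x_0)$. As a second application, let $X$ be a vector of outputs and $Y$ a vector of inputs. Choose units so that the firm under evaluation uses the same amount $a$ of every input. If its outputs are $x_0$ and $J$ indexes the inputs, the same definitions of $Z$ and $z_0$ make $\theta(S)/a$ its Farrell input efficiency score.

We test
\[
H_0:\theta(S)=\theta\quad\text{against}\quad H_1:\theta(S)\neq\theta
\]
at a level $\alpha\in(0,1)$. A \emph{procedure} is a family $\psi=\{\psi_{n,\theta}\}$ of possibly randomized tests, jointly measurable in $\theta\in\Theta$ and the data.

\begin{defn}[Asymptotically uniformly most powerful procedure]\label{def:aump}
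A procedure $\psi$ is \emph{valid} if
\[
\limsup_n\sup_{S\in\mathcal S,\,f\in\mathcal F}E_{S,f}[\psi_{n,\theta(S)}]\leq\alpha .
\]
A valid procedure $\phi$ is \emph{AUMP at $(S,f)$} if every valid procedure $\psi$ satisfies
\[
\limsup_n\sup_{\theta\in\Theta}\big(E_{S,f}[\psi_{n,\theta}]-E_{S,f}[\phi_{n,\theta}]\big)\leq0 .
\]
\end{defn}

This adapts the notion of \citet{chs1996}. We hold the distribution fixed and vary the hypothesized value, so the supremum covers local alternatives at every rate as well as distant ones. The competitor $\psi$ may be tailored to $(S,f)$. Note that validity is uniform in $(S,f)$, whereas optimality is a property at a given $(S,f)$.

\section{Benchmark case}\label{sec:bench}

This section bounds the power of any test and then studies tests built on a given shape of the boundary.

\subsection{Power bound}

Let $Q_\theta=\{z:z\geq z_\theta\}$. Under $H_0$, up to null sets, $S$ contains $Q_\theta$ and is disjoint from $\{z\leq z_\theta\}$. The two possible violations are measured by
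\[
p^-(\theta)=\int_{Q_\theta\setminus S}\lambda,\qquad
p^+(\theta)=\int_{S\cap\{z\leq z_\theta\}}\lambda .
\]
We have $p^-(\theta)=0$ for $\theta\geq\theta(S)$ and $p^+(\theta)=0$ for $\theta\leq\theta(S)$.

\begin{lem}\label{lem:bound}
Suppose that Assumption \ref{asm:model} holds. Fix $f$ and $\theta$, and let $\psi$ be a test with $E_{S',f}[\psi]\leq\alpha$ for every $S'\in\mathcal S$ such that $\theta(S')=\theta$. Then, for every $S\in\mathcal S$,
\[
E_{S,f}[\psi]\leq\Pi_n(\theta;\alpha):=
\begin{cases}
\min\{1,\alpha(1+p^-(\theta))^n\}&\text{if }\theta\leq\theta(S),\\
1-(1-\alpha)(1-p^+(\theta))^n&\text{if }\theta>\theta(S).
\end{cases}
\]
\end{lem}

The bound applies even to tests that know $f$. To attain it for $\theta<\theta(S)$, a test must check whether a region nested with $Q_\theta\setminus S$ is empty.

\subsection{Tests for a given shape}

Every $z\in Q_\theta$ has a unique representation
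\[
z=z_\theta+u+\xi e,\qquad \xi\geq0,\quad u\in\mathcal B:=\Big\{u\geq0:\min_{j\in J}u_j=0\Big\}.
\]
In these coordinates Lebesgue measure is $\sigma(du)\,d\xi$, where $\sigma$ is $(d-1)$-dimensional Lebesgue measure on the faces that form $\mathcal B$. In the first application, $u=(x_0-x,0)$ and $\xi=y-\theta$. Define the \emph{shape function}
\[
m_S(u)=\theta(S)-g_S(z_0+u).
\]
It is nondecreasing, vanishes at zero, and satisfies $m_S(u)\geq\min_{j\in J}u_j$ for $u\geq0$. Up to a null set,
\begin{equation}\label{eq:hole}
Q_\theta\setminus S=\{(u,\xi):0\leq\xi<\theta(S)-\theta-m_S(u)\}.
\end{equation}
For a given shape these sets are nested in $\theta(S)-\theta$. This is why one critical region can serve all distances from the null.

Let $w_n=1/\log n$. Write $(U_i,\xi_i)$ for the coordinates of $Z_i\in Q_\theta$, and set
\[
I=\{i:Z_i\in Q_\theta,\ \xi_i\leq w_n,\ z_\theta+U_i+w_ne\in[0,1]^d\}.
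\]
Let $\mathcal A$ be the $\sigma$-field generated by $I$, $(U_i)_{i\in I}$, and $(Z_i)_{i\notin I}$. Take any real $\mathcal A$-measurable variables $(m_i)_{i\in I}$, which play the role of $m_S(U_i)$. If $I\neq\emptyset$, let $\hat c$ be the unique solution in $(\min_im_i,\min_im_i+w_n)$ of
\begin{equation}\label{eq:crit}
\prod_{i\in I}\Big(1-\frac{(\hat c-m_i)_+}{w_n}\Big)=\alpha .
\end{equation}
Let $\hat S=\bigcup_i\{z:z\geq Z_i\}$ be the FDH estimator. Our test is
\begin{equation}\label{eq:test}
\phi_{n,\theta}=\I\{R_1\cup R_2\cup R_3\},
\end{equation}
where the three events are as follows.
\begin{itemize}
\item[$R_1$:] $g_{\hat S}(z_0)<\theta$.
\item[$R_2$:] $\xi_i\geq\hat c-m_i$ for all $i\in I$. This holds by convention if $I=\emptyset$.
\item[$R_3$:] Some box $z_\theta+\prod_j[0,2^{-k_j}]\subset[0,1]^d$, with integers $k_j\geq0$ and volume at least $n^{-3/4}$, contains no observation.
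\end{itemize}
The first two events correspond to the two rejection regions of \citet{so2024}. The third is needed only against distant alternatives.

\begin{thm}\label{thm:size}
Suppose that Assumption \ref{asm:model} holds, and let $\rho_n=1+\omega(w_n)/\underline f$. There is an $n_0$, depending only on $z_0$, $e$, and $\Theta$, such that the following hold for all $n\geq n_0$, $S\in\mathcal S$, $f\in\mathcal F$, $\theta\in\Theta$, and $\mathcal A$-measurable $(m_i)$.
\begin{itemize}
\item[(i)] If $\theta(S)\leq\theta$, then
\[
P_{S,f}(R_2\cup R_3)\leq\alpha^{1/\rho_n}+(1+\log_2n)^d\exp(-\underline f\,n^{1/4}).
\]
If $\theta(S)\geq\theta$, then $P_{S,f}(R_1)=0$. In particular, $\phi$ is valid.
\item[(ii)] $E_{S,f}[\phi_{n,\theta}]\geq1-(1-\alpha^{\rho_n})(1-p^+(\theta))^n$.
\end{itemize}
\end{thm}

Since $\rho_n\to1$, a wrong shape never invalidates the test. Moreover, for $\theta>\theta(S)$ the test attains the bound of Lemma \ref{lem:bound} asymptotically, uniformly over all technologies. The shape matters only for power against $\theta<\theta(S)$.

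\section{General case}\label{sec:gen}

We now estimate the shape. Let $\iota_j$ be the $j$-th unit vector. Given exponents $\kappa_j\geq0$, write $\Delta_t=\mathrm{diag}(t^{\kappa_1},\ldots,t^{\kappa_d})$ and $\Delta_0=\lim_{t\downarrow0}\Delta_t$.

\begin{asm}[Power-law tangent]\label{asm:tangent}
The value $\theta(S)$ is interior to $\Theta$. There are exponents $\kappa_j\geq0$, with $\kappa_j=1$ for $j\in J$, a number $\eta>0$, and a continuous real function $m_0$ on
\[
\mathcal U=\{u\geq-\eta\mathbf 1:u_j\leq1-z_{0j}\text{ whenever }\kappa_j=0\}
\]
such that
\[
m_S(\Delta_tu)/t\to m_0(u)\quad\text{as }t\downarrow0,
\]
uniformly on compact subsets of $\mathcal U$. Moreover, $m_0(\iota_j)>0$ whenever $\kappa_j>0$.
\end{asm}

The exponents and the function $m_0$ are unknown, and no rate is imposed on the convergence. The following cases are covered.
\begin{itemize}
\item[(a)] The function $g_S$ is differentiable at $z_0$ with nonzero partial derivatives. Then all $\kappa_j=1$. A monotone function is differentiable almost everywhere on any open set where it is finite \citep{cc1987}. Thus, at almost every such point, only the nonvanishing of the slopes is a restriction.
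\item[(b)] In the first application, $c$ is the maximum or minimum of finitely many affine functions with positive slopes. The point $x_0$ may be a kink.
\item[(c)] In the first application, $c$ depends only on an unknown set $N$ of covariates and, with $s=x-x_0$ and $a_j,\gamma_j>0$,
\[
c(x)-c(x_0)=\sum_{j\in N}a_j\,\mathrm{sgn}(s_j)|s_j|^{\gamma_j}+o\Big(\sum_{j\in N}|s_j|^{\gamma_j}\Big).
\]
Then $\kappa_j=1/\gamma_j$ for $j\in N$, and $\kappa_j=0$ for the irrelevant covariates.
\end{itemize}

Under Assumption \ref{asm:tangent}, define
\[
K=\sum_{j=1}^d\kappa_j,\qquad r_n=n^{-1/K},\qquad
v=\int_{\mathcal B\cap\mathcal U}(1-m_0(u))_+\,\lambda(z_{\theta(S)}+\Delta_0u)\,\sigma(du).
\]
The constant $v$ is positive and finite.

The critical region has volume of order $1/n$, so its shape cannot be read directly from the data. Instead we measure the boundary at volumes $n^{-1/3}$ and $n^{-2/3}$, and apply the observed contraction once more. For $u\geq0$ and $b>0$, let
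\begin{align*}
\hat m(u)&=\theta-g_{\hat S\cup Q_\theta}(z_0+u),\\
\hat\ell_j(b)&=\sup\{s\in[0,1-z_{\theta j}]:\hat m(s\iota_j)\leq b\},\\
b_k&=\inf\Big\{b>0:\prod_{j=1}^d\hat\ell_j(b)\geq n^{-k/3}\Big\},\qquad k=1,2,
\end{align*}
where $\sup\emptyset=0$. The estimated shape is
\begin{equation}\label{eq:shape}
\tilde m(u)=\frac{b_2}{b_1}\,\hat m(M^{-1}u),\qquad
M=\mathrm{diag}\Big(\frac{\hat\ell_1(b_2)}{\hat\ell_1(b_1)},\ldots,\frac{\hat\ell_d(b_2)}{\hat\ell_d(b_1)}\Big).
\end{equation}
We set $\tilde m=0$ if some $b_k$ or $\hat\ell_j(b_k)$ is zero or infinite. Comparing scales that are different powers of $n$ to learn an unknown rate is an idea used for subsampling by \citet{bpr1999}.

The set $\hat S\cup Q_\theta$ is determined by the observations outside $Q_\theta$. Hence $m_i=\tilde m(U_i)$ is $\mathcal A$-measurable, and Theorem \ref{thm:size} applies without sample splitting. From now on, $\phi$ denotes the test (\ref{eq:test}) with this choice.

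\subsection{Two-sided test}

\begin{thm}\label{thm:main}
Under Assumption \ref{asm:model}, the procedure $\phi$ is valid. It is AUMP at $(S,f)$ for every $f\in\mathcal F$ and every $S$ satisfying Assumption \ref{asm:tangent}. For such $(S,f)$,
\begin{equation}\label{eq:attain}
\sup_{\theta\in\Theta}\big|E_{S,f}[\phi_{n,\theta}]-\Pi_n(\theta;\alpha)\big|\to0,
\end{equation}
and the power at $\theta=\theta(S)-hr_n$ converges to $\min\{1,\alpha\exp(vh^K)\}$ for every $h>0$.
\end{thm}

Suppose, for instance, that $c$ is constant in the first application. Then $K=1$, and $v$ is the density at the boundary integrated over $\{x\leq x_0\}$. The power function has the form obtained by \citet{so2024}, with only the observations satisfying $X\leq x_0$ contributing. The same test is optimal at rate $n^{-1/d}$ if $c$ is instead differentiable with positive slopes.

\subsection{One-sided tests}

For $H_0^-:\theta(S)\leq\theta$, reject on $R_2\cup R_3$. Theorem \ref{thm:size} (i) controls the asymptotic size uniformly over this null. Under the alternative $R_1$ has probability zero, so by (\ref{eq:attain}) and Lemma \ref{lem:bound} this test is AUMP wherever Assumption \ref{asm:tangent} holds.

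For $H_0^+:\theta(S)\geq\theta$, reject on $R_1$, and otherwise reject with probability $\alpha$. This test has size $\alpha$ and power exactly $\Pi_n(\theta;\alpha)$. It is therefore uniformly most powerful for every $n$, without Assumption \ref{asm:tangent}.

\subsection{Confidence sets}

Let $CS_n=\{\theta\in\Theta:\phi_{n,\theta}=0\}$, and let $|\cdot|$ denote Lebesgue measure. We call a sequence of confidence sets $C_n\subset\Theta$ valid if the procedure $\I\{\theta\notin C_n\}$ is valid. Define
\[
L_n=\int_\Theta\{1-\Pi_n(\theta;\alpha)\}\,d\theta .
\]

\begin{thm}\label{thm:cs}
Under Assumption \ref{asm:model}, $CS_n$ is valid. If $S$ satisfies Assumption \ref{asm:tangent}, then for every $f\in\mathcal F$ and every valid $C_n$,
\[
\lim_n\frac{E_{S,f}|CS_n|}{L_n}=1\leq\liminf_n\frac{E_{S,f}|C_n|}{L_n}.
\]
If, in addition, $g_S$ is differentiable at $z_0$ and $q=-\nabla g_S(z_0)$ has positive entries, then
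\[
n^{1/d}E_{S,f}|CS_n|\to
\Big(\frac{d!\prod_jq_j}{\lambda(z_{\theta(S)})}\Big)^{1/d}
\Big\{(1-\alpha)\,\Gamma\Big(1+\frac1d\Big)+\int_0^\infty\big(1-\alpha e^{s^d}\big)_+ds\Big\}.
\]
\end{thm}

The set $CS_n$ need not be an interval. The comparison is with sets that are valid under free disposal alone, and does not cover sets that rely on convexity or smoothness for their coverage. The tuning sequences were chosen to make the proofs simple, and we make no claim that they are the best choices in small samples.

\section{Two converse results}\label{sec:limits}

First, some condition on the boundary is needed. Equip $\mathcal S$ with the distance $|(S\triangle S')\cap[0,1]^d|$, identifying technologies at distance zero.

\begin{thm}\label{thm:generic}
Suppose that Assumption \ref{asm:model} holds. Fix $f\in\mathcal F$ and a valid procedure $\psi$. For every $S$ in a dense $G_\delta$ subset of $\mathcal S$, there is a valid procedure $\psi'$ such that
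\[
\limsup_n\sup_{\theta\in\Theta}\big(E_{S,f}[\psi'_{n,\theta}]-E_{S,f}[\psi_{n,\theta}]\big)\geq1-\alpha .
\]
In particular, no procedure is AUMP at every technology.
\end{thm}

Second, Theorem \ref{thm:main} does not follow from monotonicity and pointwise asymptotics alone. Consider the regular model
\begin{equation}\label{eq:wn}
dY(x)=c(x)\,dx+n^{-1/2}dW(x),\qquad x\in[-1,1],
\end{equation}
where $W$ is Brownian motion. For testing $c(0)=\theta$ with $\theta\in\R$, define validity over all nondecreasing $c$, and the AUMP property at $c$, as in Definition \ref{def:aump}.

\begin{thm}\label{thm:gauss}
In the model (\ref{eq:wn}), no valid procedure is AUMP at every continuously differentiable $c$ with $c'>0$. This remains true if powers are compared only for $\theta<c(0)$.
\end{thm}

In the Gaussian model the best test depends on the local distance from the null. In the frontier model the best test needs only the shape of the boundary, and (\ref{eq:shape}) supplies it.

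\appendix

\section{Mathematical appendix}

\textbf{Notation:} We omit the subscripts $(S,f)$ when they are clear. For $i\in I$, let
\[
c_i=(\hat c-m_i)_+,\qquad\tau_i=(\theta(S)-\theta-m_S(U_i))_+ .
\]
Both are smaller than $w_n$ almost surely, and $R_2=\{\xi_i\geq c_i\text{ for all }i\in I\}$.

\subsection{Proof of Lemma \ref{lem:bound}}

If $\theta\leq\theta(S)$, then $S'=S\cup Q_\theta$ is a technology with $\theta(S')=\theta$. The density of one observation under $S$ is at most $1+p^-(\theta)$ times its density under $S'$. Hence $E_S[\psi]\leq(1+p^-(\theta))^n\alpha$.

If $\theta>\theta(S)$, then $S'=S\setminus\{z\leq z_\theta\}$ is a technology with $\theta(S')=\theta$. The density under $S$ is at least $1-p^+(\theta)$ times the density under $S'$. Hence $E_S[1-\psi]\geq(1-p^+(\theta))^n(1-\alpha)$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

\subsubsection*{Step 1: Bound the conditional probability of $R_2$}
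The region defining $I$ is a product set in the coordinates $(u,\xi)$. By (\ref{eq:hole}), given $\mathcal A$, the variables $(\xi_i)_{i\in I}$ are independent with densities proportional to $f(z_\theta+U_i+\xi e)$ on $[\tau_i,w_n]$. On each such segment, the ratio of any two values of $f$ is at most $\rho_n$. The hazard rate of $\xi_i$ at $\xi\in(\tau_i,w_n)$ therefore lies between $\rho_n^{-1}(w_n-\xi)^{-1}$ and $\rho_n(w_n-\xi)^{-1}$. Integrating and multiplying over $i$ gives, on $\{I\neq\emptyset\}$,
\begin{equation}\label{eq:cond}
T^{\rho_n}\leq P(R_2\mid\mathcal A)\leq T^{1/\rho_n},\qquad
T=\prod_{i\in I}\frac{w_n-c_i}{w_n-(c_i\wedge\tau_i)}.
\end{equation}
By (\ref{eq:crit}) and $1-x\leq e^{-x}$,
\begin{equation}\label{eq:T}
T=\alpha\prod_{i\in I}\Big(1-\frac{c_i\wedge\tau_i}{w_n}\Big)^{-1}
\geq\alpha\exp\Big(\frac1{w_n}\sum_{i\in I}(c_i\wedge\tau_i)\Big).
\end{equation}

\subsubsection*{Step 2: Control the size}
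Let $\theta(S)\leq\theta$. Then all $\tau_i$ vanish, so $T=\alpha$ and $P(R_2,I\neq\emptyset)\leq\alpha^{1/\rho_n}$. There are at most $(1+\log_2n)^d$ boxes in the definition of $R_3$. Each lies in $S$ up to a null set, so it is empty with probability at most $\exp(-\underline f\,n^{1/4})$.

For large $n$, uniformly in $\theta\in\Theta$, one of these boxes is a cube with side in $[w_n/2,w_n]$, and every observation in this cube has its index in $I$. Thus $\{I=\emptyset\}\subset R_3$, which proves the first bound in (i). If $\theta(S)\geq\theta$, then $\hat S\subset S$ gives $g_{\hat S}(z_0)\geq\theta$ almost surely.

\subsubsection*{Step 3: Bound the power from below}
The event $R_1$ depends only on observations outside $Q_\theta$, so $R_1\in\mathcal A$. Up to a null event, it occurs exactly when some $Z_i\leq z_\theta$. Hence $P(R_1^c)=(1-p^+(\theta))^n$. By (\ref{eq:cond}), (\ref{eq:T}), and the convention for $I=\emptyset$, we always have $P(R_2\mid\mathcal A)\geq\alpha^{\rho_n}$. This proves (ii). \qed

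\subsection{Auxiliary lemmas}

In this subsection Assumptions \ref{asm:model} and \ref{asm:tangent} hold. Let $\mathcal U_+=\mathcal U\cap\{u\geq0\}$ and
\[
\beta_1=n^{-1/(3K)},\qquad\beta_2=\beta_1^2,\qquad t_n=n^{-7/(10K)}.
\]
Then $r_n=\beta_1\beta_2$, $r_n=o(t_n)$, and $t_n=o(\beta_2)$. All statistics are computed at an arbitrary deterministic sequence $\theta_n$ satisfying
\begin{equation}\label{eq:near}
0\leq\theta(S)-\theta_n\leq t_n .
\end{equation}
We say that events hold \emph{with high probability} if their complements have probability $o(1/n)$. We write $T_n\tos T$ if, for every $\epsilon>0$, $|T_n-T|\leq\epsilon$ with high probability. For functions, this refers to the supremum distance on each compact subset of $\mathcal U_+$. For finitely many sequences with constant limits, this convergence is preserved by continuous maps.

The limit $m_0$ is nondecreasing. On $\mathcal U_+$ it satisfies $m_0(u)\geq\min_{j\in J}u_j$ and
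\begin{equation}\label{eq:hom}
m_0(\Delta_su)=s\,m_0(u),\qquad s>0.
\end{equation}
Hence $m_0(s\iota_j)=s^{1/\kappa_j}m_0(\iota_j)$ if $\kappa_j>0$, while $m_0(s\iota_j)=0$ for $0\leq s\leq1-z_{0j}$ if $\kappa_j=0$. In particular, the sublevel sets of $m_0$ in $\mathcal U_+$ are compact. Together with continuity and $m_0(0)=0$, this gives $0<v<\infty$.

\begin{lem}\label{lem:shape}
Let $\tilde m_n(u)=\tilde m(\Delta_{r_n}u)/r_n$. Under (\ref{eq:near}), $\tilde m_n\tos m_0$.
\end{lem}

\begin{proof}
We first show that, for $k=1,2$,
\begin{equation}\label{eq:pilot}
\hat m_k\tos m_0,\qquad\text{where }\hat m_k(u)=\hat m(\Delta_{\beta_k}u)/\beta_k .
\end{equation}
Fix $u\in\mathcal U_+$ and $\epsilon>0$. Write $\beta=\beta_k$ and
\[
G_n=\{\theta(S)-g_{\hat S}(z_0+\Delta_\beta u)\}/\beta .
\]
Since $\hat S\subset S$, we have $G_n\leq m_S(\Delta_\beta u)/\beta\to m_0(u)$. For the reverse inequality, consider the box
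\[
\big\{z_{\theta(S)}+\Delta_\beta(u-u')-\beta(m_0(u)-\epsilon)e:\ u'\in[0,\eta']^d\big\}.
\]
For a small fixed $\eta'>0$ and large $n$, it lies in $[0,1]^d$. It also lies in $S$, because Assumption \ref{asm:tangent} gives $m_S(\Delta_\beta(u-u'))>\beta(m_0(u)-\epsilon)$ for all such $u'$. Its volume is $(\eta')^dn^{-k/3}$, so it is empty with probability at most $\exp(-\underline f(\eta')^dn^{1/3})$. If it contains an observation, its top corner belongs to $\hat S$, and so $G_n\geq m_0(u)-\epsilon$. Thus $G_n\tos m_0(u)$, and
\[
\hat m_k(u)=\max\Big\{G_n-\frac{\theta(S)-\theta_n}{\beta},\ \min_{j\in J}u_j\Big\}\tos m_0(u).
\]
The functions $\hat m_k$ are monotone and $m_0$ is continuous. Applying this pointwise result on a fine finite grid of a compact box yields (\ref{eq:pilot}).

Put $l_j=m_0(\iota_j)^{-\kappa_j}$ if $\kappa_j>0$ and $l_j=1-z_{0j}$ otherwise. By (\ref{eq:pilot}) and the form of $m_0$ on the axes, for each $s>0$,
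\[
\hat\ell_j(s\beta_k)/\beta_k^{\kappa_j}\tos l_js^{\kappa_j}.
\]
If $\kappa_j=0$, equality holds with high probability. Therefore $n^{k/3}\prod_j\hat\ell_j(s\beta_k)\tos s^K\prod_jl_j$. Since each $\hat\ell_j$ is nondecreasing, it follows that
\[
b_k/\beta_k\tos s_*:=\Big(\prod_jl_j\Big)^{-1/K},\qquad
\hat\ell_j(b_k)/\beta_k^{\kappa_j}\tos l_js_*^{\kappa_j}.
\]
These limits do not depend on $k$, so they cancel in the ratios in (\ref{eq:shape}). As $\beta_2/\beta_1=\beta_1$, we obtain $b_2/(b_1\beta_1)\tos1$, and $M^{-1}\Delta_{\beta_1}$ converges in the same sense to the identity matrix. With high probability its diagonal entries for $\kappa_j=0$ equal one, so it maps $\mathcal U_+$ into itself. Finally, $r_n=\beta_1\beta_2$ gives
\[
\tilde m_n(u)=\frac{b_2}{b_1\beta_1}\,\hat m_2(M^{-1}\Delta_{\beta_1}u).
\]
The conclusion follows from (\ref{eq:pilot}) and the continuity of $m_0$.
\end{proof}

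Define measures on $\mathcal B\cap\mathcal U$ by
\[
\nu_n=\frac{r_n}{w_n}\sum_{i\in I}\delta_{\Delta_{r_n}^{-1}U_i},\qquad
\nu(du)=\lambda(z_{\theta(S)}+\Delta_0u)\,\sigma(du).
\]
Because $\kappa_j=1$ for $j\in J$, the map $\Delta_s$ multiplies $\sigma$-measure and $\nu$-measure by $s^{K-1}$. With (\ref{eq:hom}), this yields
\begin{equation}\label{eq:v}
\int(h-m_0)_+\,d\nu=vh^K,\qquad h\geq0 .
\end{equation}

\begin{lem}\label{lem:design}
Under (\ref{eq:near}), $\int\varphi\,d\nu_n\tos\int\varphi\,d\nu$ for every continuous $\varphi\geq0$ with compact support in $\mathcal B\cap\mathcal U$.
\end{lem}

\begin{proof}
For large $n$, the last condition in the definition of $I$ holds throughout the support of $\varphi$. Since $nr_n^K=1$,
\[
E\int\varphi\,d\nu_n=\int\varphi(u)\,\frac1{w_n}\int_{\tau_n(u)}^{w_n}\lambda(z_{\theta_n}+\Delta_{r_n}u+\xi e)\,d\xi\,\sigma(du),
\]
where $\tau_n(u)=(\theta(S)-\theta_n-m_S(\Delta_{r_n}u))_+\leq t_n=o(w_n)$. By uniform continuity of $\lambda$ on the cube, this tends to $\int\varphi\,d\nu$. The variable $\int\varphi\,d\nu_n$ is a sum of independent nonnegative terms bounded by $\|\varphi\|_\infty r_n/w_n$, and its variance is $O(r_n/w_n)$. By Bernstein's inequality, any fixed deviation from the mean has probability at most $2\exp(-aw_n/r_n)=o(1/n)$ for some $a>0$.
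\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Validity follows from Theorem \ref{thm:size}. Write $\theta_n=\theta(S)-h_nr_n$ and $m_{S,n}(u)=m_S(\Delta_{r_n}u)/r_n$. Define $\bar h$ by $v\bar h^K=\log(1/\alpha)$.

We use the following localization repeatedly. Given $C>0$, choose $R$ such that $m_0(R\iota_j)>C+1$ whenever $\kappa_j>0$. By monotonicity and Lemma \ref{lem:shape}, under (\ref{eq:near}) the functions $m_0$, $m_{S,n}$, and $\tilde m_n$ all exceed $C$, with high probability, outside the compact set
\[
\{u\in\mathcal U_+:u_j\leq R\text{ whenever }\kappa_j>0\}.
\]
On this set, $m_{S,n}$ and $\tilde m_n$ converge uniformly to $m_0$, and the mass of $\nu_n$ is bounded with high probability by Lemma \ref{lem:design}.

\subsubsection*{Step 1: Find the limit of the critical value}
Assume (\ref{eq:near}) and fix $s>0$. Since $m_i\geq0$, each ratio $(sr_n-m_i)_+/w_n$ is at most $sr_n/w_n\to0$. By localization, Lemma \ref{lem:design}, and (\ref{eq:v}),
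\[
-\sum_{i\in I}\log\Big(1-\frac{(sr_n-m_i)_+}{w_n}\Big)
=(1+o(1))\int(s-\tilde m_n)_+\,d\nu_n\tos vs^K .
\]
Hence $I\neq\emptyset$ with high probability. Taking $s$ on either side of $\bar h$ and using (\ref{eq:crit}) gives
\begin{equation}\label{eq:chat}
\hat c/r_n\tos\bar h .
\end{equation}

\subsubsection*{Step 2: Attain the bound at local alternatives}
Suppose that $0\leq h_n\to h<\infty$. By (\ref{eq:chat}) and localization,
\begin{align*}
\frac1{w_n}\sum_{i\in I}(c_i\wedge\tau_i)
&=\int\min\big\{(\hat c/r_n-\tilde m_n)_+,\,(h_n-m_{S,n})_+\big\}\,d\nu_n\\
&\tos\int\big((\bar h\wedge h)-m_0\big)_+\,d\nu=\min\{\log(1/\alpha),\,vh^K\}.
\end{align*}
It follows from (\ref{eq:cond}) and (\ref{eq:T}) that
\[
\liminf_nE[\phi_{n,\theta_n}]\geq\min\{1,\alpha\exp(vh^K)\}.
\]
On the other hand, (\ref{eq:hole}), a change of variables, and localization give
\begin{equation}\label{eq:pminus}
np^-(\theta_n)=\int_{\mathcal B\cap\mathcal U}\int_0^{(h_n-m_{S,n}(u))_+}\lambda(z_{\theta_n}+\Delta_{r_n}u+r_n\xi e)\,d\xi\,\sigma(du)\to vh^K .
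\end{equation}
Thus $\Pi_n(\theta_n;\alpha)\to\min\{1,\alpha\exp(vh^K)\}$.

\subsubsection*{Step 3: Reject distant alternatives}
We show that
\begin{equation}\label{eq:far}
\sup\big\{E[1-\phi_{n,\theta}]:\theta\in\Theta,\ \theta\leq\theta(S)-(\bar h+1)r_n\big\}=o(1/n).
\end{equation}
First take any sequence satisfying (\ref{eq:near}) with $h_n\geq\bar h+1$. With high probability, $\hat c/r_n\leq\bar h+1/2$, and $m_{S,n}\leq\tilde m_n+1/2$ wherever $\tilde m_n\leq\bar h+1$. Then $c_i\leq\tau_i\leq\xi_i$ for all $i\in I$, so $R_2$ occurs. Since the sequence is arbitrary, the $o(1/n)$ bound is uniform over this range of $\theta$.

Next let $\theta\leq\theta(S)-t_n$. Choose $\eta'>0$ so small that $m_0(\eta'\mathbf 1)<1$ and $z_{\theta'}+\eta'\mathbf 1\in[0,1]^d$ for all $\theta'\in\Theta$. For large $n$ we have $m_S(\Delta_{t_n}\eta'\mathbf 1)<t_n$. The top corner of the box $z_\theta+\Delta_{t_n}[0,\eta']^d$ is then outside $S$, and hence so is the whole box. It contains a box of the form $z_\theta+\prod_j[0,2^{-k_j}]$ with volume at least $(\eta'/2)^dn^{-7/10}$, which exceeds $n^{-3/4}$ for large $n$. So $R_3$ occurs almost surely. This proves (\ref{eq:far}).

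\subsubsection*{Step 4: Combine the cases}
We claim that
\begin{equation}\label{eq:lower}
\limsup_n\sup_{\theta\in\Theta}\{\Pi_n(\theta;\alpha)-E[\phi_{n,\theta}]\}\leq0 .
\end{equation}
For $\theta\geq\theta(S)$ this follows from Theorem \ref{thm:size} (ii). For $\theta\leq\theta(S)-(\bar h+1)r_n$ it follows from (\ref{eq:far}). In the remaining range, every sequence $h_n$ has a convergent subsequence, to which Step 2 applies.

For $\alpha'\in(\alpha,1)$ we have $\Pi_n(\theta;\alpha')\leq\Pi_n(\theta;\alpha)+(\alpha'-\alpha)/\alpha$. By Lemma \ref{lem:bound}, every valid $\psi$ therefore satisfies
\[
\limsup_n\sup_{\theta\in\Theta}\{E[\psi_{n,\theta}]-\Pi_n(\theta;\alpha)\}\leq0 .
\]
Together with (\ref{eq:lower}), this gives the AUMP property. Taking $\psi=\phi$ gives (\ref{eq:attain}), and the limiting power follows from (\ref{eq:pminus}). \qed

\subsection{Proof of Theorem \ref{thm:cs}}

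Validity follows from Theorem \ref{thm:size}. By Fubini's theorem, $E|C_n|=\int_\Theta P(\theta\in C_n)\,d\theta$. Define
\[
B_n=\int_{\{\theta\in\Theta:\theta>\theta(S)\}}(1-p^+(\theta))^n\,d\theta,\qquad
D(\alpha')=\int_0^\infty\big(1-\alpha'e^{vh^K}\big)_+\,dh .
\]
The function $D$ is positive and continuous on $(0,1)$.

\subsubsection*{Step 1: Derive the lower bound}
Fix $\alpha'\in(0,1)$. The function $h\mapsto1-\Pi_n(\theta(S)-hr_n;\alpha')$ is nonincreasing for $h\geq0$. By (\ref{eq:pminus}), it converges pointwise to the integrand of $D(\alpha')$, and it vanishes beyond a fixed $h$ for large $n$. Thus
\begin{equation}\label{eq:L}
\int_\Theta\{1-\Pi_n(\theta;\alpha')\}\,d\theta=(1-\alpha')B_n+r_n\{D(\alpha')+o(1)\}.
\end{equation}
If $C_n$ is valid and $\alpha'>\alpha$, Lemma \ref{lem:bound} shows that $E|C_n|$ is at least (\ref{eq:L}) for large $n$. Hence
\[
\liminf_n\frac{E|C_n|}{L_n}\geq\min\Big\{\frac{1-\alpha'}{1-\alpha},\frac{D(\alpha')}{D(\alpha)}\Big\},
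\]
and the right side tends to one as $\alpha'\downarrow\alpha$.

\subsubsection*{Step 2: Show that $CS_n$ attains it}
Use Theorem \ref{thm:size} (ii) for $\theta>\theta(S)$, (\ref{eq:attain}) for $0\leq\theta(S)-\theta\leq(\bar h+1)r_n$, and (\ref{eq:far}) for smaller $\theta$. This gives
\[
E|CS_n|\leq(1-\alpha^{\rho_n})B_n+r_n\{D(\alpha)+o(1)\}+o(1/n).
\]
Since $K\geq1$, we have $1/n\leq r_n$. By (\ref{eq:L}), the right side is $(1+o(1))L_n$.

\subsubsection*{Step 3: Evaluate the differentiable case}
Here $K=d$. Write $z=z_\theta+x$. Then $z\in S$ if $m_S(x)>\theta(S)-\theta$, and $z\notin S$ if the reverse strict inequality holds. Also, $m_S(x)=q'x+o(\|x\|)$ and $m_S$ is monotone. Therefore the regions defining $p^-(\theta(S)-t)$ and $p^+(\theta(S)+t)$, after translation and division by $t$, are bounded and converge in measure as $t\downarrow0$ to the simplex $\{x\geq0:q'x\leq1\}$ and its reflection. Consequently,
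\[
p^\pm(\theta(S)\pm t)/t^d\to\frac{\lambda(z_{\theta(S)})}{d!\prod_jq_j},
\]
and this limit equals $v$ by (\ref{eq:pminus}). Since $p^+$ is nondecreasing and $\Theta$ is bounded, $p^+(\theta(S)+t)\geq at^d$ for some $a>0$ and all relevant $t>0$. Dominated convergence gives $n^{1/d}B_n\to v^{-1/d}\Gamma(1+1/d)$. Substituting into (\ref{eq:L}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:generic}}

\subsubsection*{Step 1: Reduce to a density statement}
The space $\mathcal S$ is complete. Indeed, a Cauchy sequence has a subsequence whose indicators converge almost everywhere on the cube, and the set-theoretic limit superior of this subsequence belongs to $\mathcal S$.

Let $H_n(S)$ be the supremum of $E_{S,f}[\psi']-E_{S,f}[\psi_{n,\theta}]$ over $\theta\in\Theta$ and over all tests $\psi'$ of the value $\theta$ that have finite-sample size at most $\alpha$. For fixed $n$, the law of the sample is continuous in $S$ in total variation, so $H_n$ is continuous. The sets
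\[
O_{N,\epsilon}=\bigcup_{n\geq N}\{S:H_n(S)>1-\alpha-\epsilon\}
\]
are therefore open. If they are all dense, Baire's theorem gives a dense $G_\delta$ set on which $\limsup_nH_n\geq1-\alpha$. For $S$ in this set, the required procedure uses a nearly maximizing test at a nearly maximizing $\theta$ for each $n$, and never rejects any other value.

\subsubsection*{Step 2: Construct many nearly disjoint alternatives}
Fix $S$, $N$, and $\epsilon$. After a small translation along $e$, we may assume that $\theta=\theta(S)$ is interior to $\Theta$. For small $\eta>0$, the technology
\[
S^0=\big(S\setminus\{z\leq z_\theta+\eta\mathbf 1\}\big)\cup Q_\theta
\]
satisfies $\theta(S^0)=\theta$ and is within distance $d\eta$ of $S$.

Fix an integer $L$ and define $s_n$ by $s_n^d=\log(1/\alpha)/(n\underline f)$. For $k=1,\ldots,L$, let $A_k$ be the box with lowest corner $z_\theta$ and sides
\[
2^{Lk}s_n,\quad2^{-Lk}s_n,\quad s_n,\ \ldots,\ s_n .
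\]
For large $n$ all sides are smaller than $\eta$, and $S^k=S^0\setminus A_k$ belongs to $\mathcal S$. Its distance from $S^0$ is $s_n^d\to0$. The test that rejects $\theta$ when $A_k$ is empty has size at most $\exp(-n\underline fs_n^d)=\alpha$, and has power one at $S^k$.

\subsubsection*{Step 3: Show that $\psi$ fails at one of them}
Let $p_k$ and $p_{kl}$ be the probabilities of $A_k$ and $A_k\cap A_l$ under $S^0$. For a constant $C$ not depending on $L$ or $n$, we have $np_k\leq C$, and $np_{kl}\leq C2^{-L}$ for $k\neq l$. The likelihood ratio of $S^k$ to $S^0$ is
\[
\Lambda_k=(1-p_k)^{-n}\,\I\{A_k\text{ is empty}\},
\]
and $E_{S^0}[\Lambda_k\Lambda_l]=\exp(np_{kl})+o(1)$. Hence $\bar\Lambda=L^{-1}\sum_k\Lambda_k$ satisfies
\[
\limsup_n\mathrm{Var}_{S^0}(\bar\Lambda)\leq e^C/L+\exp(C2^{-L})-1 .
\]
By the Cauchy--Schwarz inequality,
\[
\min_kE_{S^k}[\psi_{n,\theta}]\leq E_{S^0}[\psi_{n,\theta}\bar\Lambda]\leq E_{S^0}[\psi_{n,\theta}]+\mathrm{Var}_{S^0}(\bar\Lambda)^{1/2}.
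\]
The right side is below $\alpha+\epsilon$ when $L$, and then $n$, are large. Thus some $S^k$ belongs to $O_{N,\epsilon}$. As $\eta$ is arbitrary, $O_{N,\epsilon}$ is dense. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

The argument is in the spirit of the limits on pointwise superefficiency in \citet{blz1997}. Let $\Phi$ be the standard normal distribution function, $\zeta=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ the $L^2$ norm. For $\theta<c(0)$, put $k=(c-\theta)_+\I_{[-1,0]}$ and
\[
\phi^{c,\theta}_n=\I\Big\{\sqrt n\int k\,(dY-\theta\,dx)>\zeta\|k\|\Big\}.
\]
For continuous $c$, this test has level $\alpha$ over all nondecreasing functions whose value at zero is at most $\theta$. It is the Neyman--Pearson test of the null function $c-k$ against $c$, and its power at $c$ is $\Phi(\sqrt n\|k\|-\zeta)$. Suppose that a valid $\psi$ is AUMP for $\theta<c(0)$ at every continuously differentiable $c$ with $c'>0$.

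\subsubsection*{Step 1: Identify $\psi$ at a locally linear function}
Let $c$ be such a function, with $c'=1$ near zero. Set $r_n=n^{-1/3}$ and $\theta_n=c(0)-r_n$. Then $n\|k\|^2=1/3$ for large $n$, so the likelihood ratio $\Lambda_n$ of $c$ to $c-k$ has a fixed lognormal law under $c-k$. Write $\phi_n^{c,\theta_n}=\I\{\Lambda_n>\gamma\}$. Validity and optimality of $\psi$ give
\begin{align*}
&E_{c-k}\big[|\phi_n^{c,\theta_n}-\psi_{n,\theta_n}|\,|\Lambda_n-\gamma|\big]\\
&\qquad=E_c[\phi_n^{c,\theta_n}-\psi_{n,\theta_n}]-\gamma\big(\alpha-E_{c-k}[\psi_{n,\theta_n}]\big)\leq o(1).
\end{align*}
Thus $\psi_{n,\theta_n}-\phi_n^{c,\theta_n}\to0$ in probability under $c-k$, and hence under every contiguous sequence.

\subsubsection*{Step 2: Find a perturbation at which $\psi$ loses power}
Let $\chi:\R\to[0,1]$ be continuously differentiable with compact support, $\chi=1$ on $[-2,2]$, and $|\chi'|\leq1$. For fixed $L\geq1$ with $1/L<\min c'$, put
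\[
c_n(x)=c(x)+r_n\chi\big(x/(Lr_n)\big).
\]
This function has positive derivative and slope one near zero. Since $n\|c_n-(c-k)\|^2$ is bounded, the sequence $c_n$ is contiguous to $c-k$. Moreover, $c_n(x)-\theta_n=2r_n+x$ on $[-2r_n,0]$ for large $n$. By Step 1,
\[
E_{c_n}[\psi_{n,\theta_n}]\to\Phi\Big(\sqrt3\int_{-1}^0(1+s)(2+s)\,ds-\zeta\Big)=\Phi\big(\sqrt{25/12}-\zeta\big).
\]
In contrast, $E_{c_n}[\phi_n^{c_n,\theta_n}]=\Phi(\sqrt{8/3}-\zeta)$. The difference between these two values is a number $\delta>0$ that depends on neither $c$ nor $L$.

\subsubsection*{Step 3: Accumulate the perturbations}
Start from $c^{(0)}(x)=x$ and $n_0=1$. For $j\geq1$, apply Step 2 to $c^{(j-1)}$ with $L=2^{j+1}$. Let $c^{(j)}$ be the perturbed function at a sample size $n_j>n_{j-1}$ so large that the power difference exceeds $\delta/2$ and
\[
r_{n_j}\leq2^{-j},\qquad\sqrt{n_{j-1}}\,\|c^{(j)}-c^{(j-1)}\|\leq2^{-j}.
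\]
The derivative changes by at most $2^{-j-1}$ at step $j$, so it always remains at least $1/2$. The functions $c^{(j)}$ converge in $C^1$ to a function $c^\infty$ with derivative at least $1/2$.

Since $\sqrt{n_j}\|c^\infty-c^{(j)}\|\leq2^{-j}$, the total variation distance between the laws under $c^\infty$ and $c^{(j)}$ at sample size $n_j$ tends to zero. The tested values are below $c^\infty(0)$ because $\chi\geq0$. Along $n_j$, the level $\alpha$ tests of Step 2 therefore exceed $\psi$ in power at $c^\infty$ by at least $\delta/2-o(1)$. This contradicts the AUMP property at $c^\infty$. \qed

\end{document}
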